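# A sharp factor of two in the transience test for the tail Markov chain

Claude

*Autonomous unpublished manuscript*

The tail Markov chain generated by a random variable $Z$ with density $f$ and survival function $G$ has transition density $f(x+y)/G(x)$. Hobert, Marchev and Schweinsberg gave integral tests for its recurrence and transience when the hazard rate is eventually non-increasing. We assume only that $f$ is lower semicontinuous and positive on $(0,\infty)$, and we ask what follows from lower bounds on the probabilities of intervals. Put $G_\lambda(z)=\inf_{1\le t\le z}P(t<Z\le\lambda t)$. We prove that convergence of $\int_1^\infty 1/[z^2G_\lambda(z)]\,dz$ forces transience if and only if $\lambda\le2$. For $\lambda>2$ the correct weight in place of $z^2$ is $z^{1+\log2/\log\lambda}$, and neither weight can be multiplied by a factor increasing to infinity. Both tests are cases of a single test for intervals on which a concave function doubles. As a consequence, if the ratio of $G$ to a monotone regularly varying function of index in $[-1,0]$ oscillates by a factor less than 2, then the chain is recurrent exactly when $\int_1^\infty1/[z^2G(z)]\,dz=\infty$. The factor 2 is sharp for every such index. We also construct a $Z$ whose chain is transient although that of $Z^2$ is recurrent.

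*Keywords:* admissibility; Dirichlet form; greedy expansion; null recurrence; regular variation; reversibility; transience

## 1. Introduction

### 1.1. Window probabilities and the main results

Following Hobert *et al.* (2004), we say that $Z$ satisfies assumption $\mathcal A$ if it has a lower semicontinuous density $f$ that is strictly positive on $(0,\infty)$ and vanishes elsewhere. Write $G(x)=P(Z>x)$. The *tail Markov chain* $\Phi=(\Phi_n)_{n\ge0}$ generated by $Z$ moves on $[0,\infty)$ according to the density

$$k(y|x)=f(x+y)/G(x).\tag{1}$$

Hobert *et al.* observed that $\Phi$ is irreducible and aperiodic, that $G(x)\,dx$ is a reversing measure, and that positive recurrence is equivalent to $\mathrm EZ<\infty$. When $\mathrm EZ=\infty$ and the hazard rate $q=f/G$ is eventually non-increasing, they proved that $\Phi$ is recurrent if

$$\int_1^\infty\frac{dz}{z^2G(z)}=\infty,\tag{2}$$

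and transient if

$$\int_1^\infty\frac{dz}{z^3f(z)}<\infty.\tag{3}$$

Their proof couples $\Phi$ with a chain on the integers, for which Hobert and Schweinsberg (2002) had obtained the corresponding tests.

Condition (2) involves the probability of the whole half-line beyond $z$, while (3) involves that of an infinitesimal window at $z$. How wide can the window be made before the transience test fails? For $\lambda>1$ and $z\ge1$, put

$$G_\lambda(z)=\inf_{1\le t\le z}P(t<Z\le\lambda t).$$

Formally, $G_\infty=G$. Our first theorem answers the question and gives the correct test for wider windows.

**Theorem 1.** *Let $\lambda>1$ and $s=\min\{1,\log2/\log\lambda\}$.*

(i) *If $Z$ satisfies assumption $\mathcal A$ and*

$$\int_1^\infty\frac{dz}{z^{1+s}G_\lambda(z)}<\infty,\tag{4}$$

*then $\Phi$ is transient.*

(ii) *For every positive, non-decreasing, unbounded function $\omega$ on $[1,\infty)$, there is a $Z$ satisfying assumption $\mathcal A$ such that $\Phi$ is null recurrent and $\int_1^\infty[\omega(z)z^{1+s}G_\lambda(z)]^{-1}dz<\infty$.*

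*In particular, $\int_1^\infty[z^2G_\lambda(z)]^{-1}dz<\infty$ is a sufficient condition for transience under assumption $\mathcal A$ if and only if $\lambda\le2$.*

**Remark 1.** Condition (3) implies (4) with $\lambda=2$ (Lemma 8), and a standard cutset argument shows that (2) implies recurrence under assumption $\mathcal A$ alone (Lemma 3). Thus neither test of Hobert *et al.* needs a monotone hazard rate.

**Remark 2.** Sandrić (2013) showed that (3) is also a transience test for the symmetric random walk with steps $\pm Z$. For that walk, however, there is no threshold. Indeed, for $0<t\le1/\lambda$,

$$1-\mathrm E\cos(tZ)\ge\{1-\cos(1/\lambda)\}\,G_\lambda(1/(\lambda t)),$$

so the Chung–Fuchs criterion gives the test with weight $z^2$ for every $\lambda$.

Theorem 1 comes from a result that also covers windows of unbounded ratio. A *gauge* is a continuous, concave, unbounded function $V:[0,\infty)\to[0,\infty)$ with $V(0)=0$ and $V(1)=1$. It is necessarily strictly increasing. Define

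$$W(t)=V^{-1}(2V(t)),\qquad u_n=V^{-1}(2^n),\qquad G_V(z)=\inf_{1\le t\le z}P(t<Z\le W(t)).$$

Concavity gives $W(t)\ge2t$. Also $u_0=1$ and $u_{n+1}=W(u_n)$. If $V(z)=z^s$, then $G_V=G_\lambda$ with $\lambda=2^{1/s}$.

The extremal examples have the following form. Take $t_1\ge2$ and $t_{n+1}\ge t_n+1$, and positive numbers $p_n$ with $\sup_np_{n+1}/p_n<1$. Let $b_n$ be a smooth probability density that is symmetric about $t_n$ and vanishes outside $[t_n-4^{-n},t_n+4^{-n}]$. With $\kappa$ a normalizing constant, the density

$$f(z)=\kappa\Big\{e^{-z}+\sum_{n=1}^\infty p_nb_n(z)\Big\}I(z>0)\tag{5}$$

satisfies assumption $\mathcal A$.

**Theorem 2.** *Let $V$ be a gauge.*

(i) *If $Z$ satisfies assumption $\mathcal A$ and*

$$\int_1^\infty\frac{V'(z)}{V(z)^2\,G_V(z)}\,dz<\infty,\tag{6}$$

*then $\Phi$ is transient.*

(ii) *If $Z$ has density* (5) *with $t_n=u_n$, then transience of $\Phi$, condition* (6)*, and convergence of $\sum_n1/(2^np_n)$ are all equivalent.*

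**Example 1.** Take $t_n=u_n$ and $p_n=2^{-n}$ in (5). Between the supports of $b_n$ and $b_{n+1}$ we have $G(z)=\kappa(e^{-z}+2^{-n})$, and on the support of $b_n$ we have $V(z)=2^n+o(1)$. Hence

$$\liminf_{z\to\infty}V(z)G(z)=\kappa,\qquad\limsup_{z\to\infty}V(z)G(z)=2\kappa.\tag{7}$$

The mean is infinite, so $\Phi$ is null recurrent by Theorem 2(ii). For $V(z)=z^\beta$ with $0<\beta<1$, the tail has the same order as that of a Pareto distribution whose chain is transient. For $V(z)=\log_2(1+z)$, even $\mathrm E\log(1+Z)$ is infinite.

Thus (2) is not necessary for recurrence. The next theorem gives two conditions on $G$ alone under which it is, and Example 1 lies on the boundary of the second.

**Theorem 3.** *Suppose that $Z$ satisfies assumption $\mathcal A$ and one of the following conditions:*

(a) $\limsup_{z\to\infty}G(2z)/G(z)<1$;

(b) *for some non-increasing $R:[0,\infty)\to(0,\infty)$ that is regularly varying with index $-\beta\in[-1,0]$,*

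$$0<\limsup_{z\to\infty}\frac{G(z)}{R(z)}<2\liminf_{z\to\infty}\frac{G(z)}{R(z)}<\infty.$$

*Then $\Phi$ is recurrent if and only if* (2) *holds. The statement becomes false if $G(2z)$ in* (a) *is replaced by $G(\lambda z)$ for any $\lambda>2$. For each $\beta\in[0,1]$, it becomes false if the middle inequality in* (b) *is allowed to be an equality.*

**Remark 3.** Condition (b) holds whenever $G$ itself is regularly varying with index in $[-1,0]$, however irregular $f$ may be. Condition (a) is weaker than $\liminf zq(z)>0$, which Hobert *et al.* (2004, Remark 2) combine with monotonicity of $q$ to obtain an exact test.

We do not obtain a necessary and sufficient condition for every $Z$. Example 3 gives a transient chain that satisfies (6) for no gauge.

There are precedents for random walks. Shepp (1962) gave a tail test for symmetric walks under a convexity assumption, and Shepp (1964) and Grey (1989) constructed recurrent walks with arbitrarily heavy tails. The series in Theorem 2(ii) has the form found by Darling and Erdős (1968) for a walk on an infinite direct sum of two-element groups. The main work here is the converse direction: no arrangement of mass within the windows does better than the lacunary one in (5). For this we adapt the splitting of initial intervals used in greedy expansions (Rényi, 1957; Parry, 1960). The exponent $\log2/\log\lambda$ is the classical lower bound for the dimension of a Cantor set of Newhouse thickness $1/(\lambda-2)$ (Palis and Takens, 1993, Chapter 4), and inequality (12) below plays the role of the concavity inequality behind that bound.

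### 1.2. Evaluating an improper prior for an unknown age

Suppose that a unit with lifetime density $f$ has unknown age $\theta$, and that we observe its residual life $X$, which has density $k(x|\theta)$. The stationary age distribution suggests the prior density $G(\theta)$, which is improper when $\mathrm EZ=\infty$. The posterior density is then $k(\theta|x)$.

A prior is *$\mathcal P$-admissible* if the posterior mean of every bounded function of $\theta$ is almost admissible under squared error loss. Eaton (1992) proved that this property follows from recurrence of the chain that draws an observation from the model and then a parameter from the posterior. Here that chain is $(\Phi_{2n})$, which is recurrent whenever $\Phi$ is (Meyn and Tweedie, 1993, Theorem 8.2.6). Example 1 therefore gives, for every gauge $V$, a lifetime distribution whose stationary age prior is $\mathcal P$-admissible and of order $1/V(\theta)$ at infinity. We make no claim of inadmissibility in the transient cases.

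Section 2 sets up the Dirichlet principle and proves the recurrence results. Section 3 contains the key inequality, which concerns a single deterministic sequence of reflections. Section 4 proves the three theorems and ends with two examples on the limits of Theorem 2. Throughout, $|A|$ is the Lebesgue measure of $A$, and $c,C$ are positive constants whose values may change.

## 2. Energy, symmetric sets and recurrence

Let $\mathcal H$ be the class of Borel functions $h:[0,\infty)\to[0,1]$ that equal 1 on $[0,1]$ and have bounded support. Put

$$D_z(h)=\int_0^z\{h(x)-h(z-x)\}^2dx,\qquad\mathcal E(h)=\frac12\int_0^\infty D_z(h)f(z)\,dz.$$

Since $D_z(h)=2\int_0^zh^2-2(h*h)(z)$, the map $z\mapsto D_z(h)$ is continuous. By (1), $\mathcal E(h)=\int h\,(h-Kh)\,G\,dx$, where $K$ is the transition operator of $\Phi$. The following form of the Dirichlet principle is standard; see Eaton (1992).

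**Lemma 1.** *Under assumption $\mathcal A$, the chain $\Phi$ is recurrent if and only if $\inf_{h\in\mathcal H}\mathcal E(h)=0$.*

**Proof.** Let $\tau=\min\{n\ge1:\Phi_n\le1\}$ and $e(x)=P_x(\tau=\infty)$. For $r>1$, let $h_r(x)$ be the probability of visiting $[0,1]$ before $(r,\infty)$, counting time 0. Then $h_r\in\mathcal H$, and $Kh_r=h_r$ on $(1,r]$. If $h\in\mathcal H$ vanishes beyond $r$, then $h-h_r$ vanishes outside $(1,r]$. Therefore

$$\mathcal E(h)=\mathcal E(h_r)+\mathcal E(h-h_r)\ge\mathcal E(h_r)=\int_0^1(1-Kh_r)\,G\,dx.$$

Letting $r\to\infty$ shows that the infimum equals $\int_0^1e\,G\,dx$.

Now $e(x)=\int_1^\infty k(y|x)e(y)\,dy$ and $k>0$, so $e$ is either everywhere positive or identically zero. The set $[0,1]$ is petite, because $k(y|x)\ge\min_{[1,3]}f>0$ for $x\le1\le y\le2$. Hence $\Phi$ is transient in the first case and recurrent in the second (Meyn and Tweedie, 1993, Theorem 8.3.6). □

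The next lemma is a cutset estimate in the manner of Nash-Williams (1959).

**Lemma 2.** *Let $\mu$ be a finite measure on $(0,\infty)$ with unbounded support, let $0<t_1<t_2<\cdots$, and put $\pi_n=\mu((t_n,\infty))$. Let $A\subset[0,\infty)$ be a Borel set such that $D_z(1_A)=0$ for $\mu$-almost every $z$. Suppose that, for some $\rho>1$,*

$$|A\cap[0,t_n]|=O(\rho^n)\qquad\text{and}\qquad\sum_n\frac1{\rho^n\pi_n}=\infty.$$

*Then for every $N$ and $\varepsilon>0$, some finite convex combination $h$ of the functions $h_n=1_{A\cap[0,t_n]}$, $n\ge N$, satisfies $\int D_z(h)\,\mu(dz)<\varepsilon$.*

**Proof.** Put $w_n=\rho^n\pi_n$ and $\Delta_n(x,z)=h_n(x)-h_n(z-x)$. For $\mu$-almost every $z\le t_n$, we have $\Delta_n(\cdot,z)=0$ almost everywhere on $[0,z]$. Also $|\Delta_n|\le1$ and $\int_0^z|\Delta_j|\,dx\le C\rho^j$. Thus, for $j\le n$,

$$\int\!\!\int_0^z|\Delta_j\Delta_n|\,dx\,\mu(dz)\le C\rho^j\pi_n\le C\rho^{-(n-j)/2}\sqrt{w_jw_n}.$$

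For $h=\sum_{n=N}^Mc_nh_n$ it follows that $\int D_z(h)\,\mu(dz)\le C\sum_nc_n^2w_n$, with $C$ independent of $M$. Taking $c_n$ proportional to $1/w_n$ gives the bound $C/\sum_{n=N}^Mw_n^{-1}$, which tends to 0 as $M\to\infty$. □

For any gauge, $\int_{u_n}^{u_{n+1}}V'/V^2=2^{-n-1}$. Hence every positive non-increasing function $g$ satisfies

$$\frac12\sum_{n=0}^\infty\frac1{2^ng(u_n)}\le\int_1^\infty\frac{V'(z)}{V(z)^2g(z)}\,dz\le\sum_{n=1}^\infty\frac1{2^ng(u_n)}.\tag{8}$$

**Lemma 3.** *If $Z$ satisfies assumption $\mathcal A$ and* (2) *holds, then $\Phi$ is recurrent.*

**Proof.** By (8) with $V(z)=z$, we have $\sum_n1/[2^nG(2^n)]=\infty$. Apply Lemma 2 to the law of $Z$, with $A=[0,\infty)$, $t_n=2^n$ and $\rho=2$, and then use Lemma 1. □

When the mass of $Z$ is concentrated near a sparse sequence, $A$ can be much smaller than the half-line.

**Lemma 4.** *Let $Z$ have density* (5)*, and suppose that $\sum_n1/(\rho^np_n)=\infty$, where $\rho>1$. Suppose that for infinitely many $N$ there is a set $A\supset[0,t_N]$ such that, for $n\ge N$, the set $A\cap[0,t_n]$ is symmetric about $t_n/2$, is a union of at most $2^n$ intervals, and has measure $O(\rho^n)$. Then $\Phi$ is recurrent. If $t_{n+1}\ge2t_n$ for all $n$, then such sets exist with $\rho=2$.*

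**Proof.** Fix such an $N$ and apply Lemma 2 to $\mu=\sum_np_n\delta_{t_n}$, for which $\pi_n\le Cp_n$. We obtain $h\in\mathcal H$, equal to 1 on $[0,t_N]$, with $\sum_np_nD_{t_n}(h)\le1/N$. Note that $D_z(h)=0$ for $z\le t_N$, and that $D_z(h)\le z$ always.

For $n\ge N$, the total variation of $h$ on $[0,t_{n+1}]$ is at most $2^{n+2}$. So, for $z<z'\le t_{n+1}$,

$$|D_{z'}(h)-D_z(h)|\le z'-z+2\int_0^z|h(y+z'-z)-h(y)|\,dy\le2^{n+4}(z'-z).$$

Thus $\int D_z(h)b_n(z)\,dz\le D_{t_n}(h)+2^{4-n}$ for $n\ge N$, while this integral vanishes for $n<N$. Consequently

$$\frac2\kappa\,\mathcal E(h)\le\int_{t_N}^\infty ze^{-z}dz+\frac1N+\sum_{n\ge N}2^{4-n}p_n.$$

The right-hand side tends to 0 as $N\to\infty$, and Lemma 1 gives recurrence.

If $t_{n+1}\ge2t_n$, put $A_N=[0,t_N]$, $A_{n+1}=A_n\cup(t_{n+1}-A_n)$ and $A=\bigcup_nA_n$. Each $A_n$ contains $0$ and $t_n$, and $t_{n+1}-A_n\subset[t_n,t_{n+1}]$. Hence $A\cap[0,t_n]=A_n$. This set is symmetric about $t_n/2$ and is a union of $2^{n-N}$ intervals of length $t_N$. □

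## 3. A single sequence of reflections

In this section we fix a gauge $V$ and an arbitrary sequence with

$$1=a_0<a_1<\cdots,\qquad a_n\to\infty,\qquad V(a_{n+1})\le2V(a_n).\tag{9}$$

We show that no $h\in\mathcal H$ is nearly invariant under all the reflections $x\mapsto a_n-x$.

Two reflections compose to a translation. If $a'=a+d$ with $d>0$, and $0\le x\le a$, then $a'-(x+d)=a-x$. The triangle inequality therefore gives

$$\Big(\int_0^a\{h(x+d)-h(x)\}^2dx\Big)^{1/2}\le D_a(h)^{1/2}+D_{a'}(h)^{1/2}.\tag{10}$$

Put $d_n=a_{n+1}-a_n$. Translates of $[0,1]$ by sums of the $d_n$ may overlap heavily, so we select disjoint pieces by a greedy rule.

Define sets $S(v)\subset[0,v)$ as follows. For $0\le v\le1$, let $S(v)=[0,v)$. For $a_n<v\le a_{n+1}$, let

$$S(v)=S(v')\cup\{d_n+S(v'')\},\qquad v'=\min(d_n,a_n),\quad v''=\max(v-d_n,0).\tag{11}$$

Both $v'$ and $v''$ lie in $[0,a_n]$, so the recursion is well defined. The first part of the union lies in $[0,v')$ and the second in $[d_n,v)$, so the two are disjoint. Write $m(v)=|S(v)|$.

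**Lemma 5.** *For every $v\ge1$, we have $m(v)\ge V(v)/2$.*

**Proof.** Let $\chi=V^{-1}$, which is convex, and put $\gamma(y)=\chi(2y)-\chi(y)$. The ratio $\gamma(y)/y$ is the slope of the chord of $\chi$ over $[y,2y]$, so it is positive and non-decreasing. Thus $\gamma$ is an increasing bijection of $[0,\infty)$. Define

$$\psi(v)=\min\{v,\gamma^{-1}(v)\}.$$

Then $\psi$ is increasing and $\psi(v)/v$ is non-increasing, so $\psi$ is subadditive. Since $\gamma(y)\le\chi(2y)$, and $V(v)\le v$ for $v\ge1$, we have $\psi(v)\ge V(v)/2$ for $v\ge1$.

We claim that

$$V(a_{n+1})-V(a_n)\le\psi(d_n)\le V(a_n).\tag{12}$$

Let $y=\gamma^{-1}(d_n)$. By (9), $d_n\le\gamma(V(a_n))$, so $y\le V(a_n)$. This proves the second inequality. It also gives $\chi(y)\le a_n$, and so, by concavity,

$$V(a_n+d_n)-V(a_n)\le V(\chi(y)+d_n)-V(\chi(y))=2y-y=y.$$

The left-hand side is also at most $d_n$, because $V$ has slope at most 1 on $[1,\infty)$. This proves (12).

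We now show by induction on $n$ that

$$m(a_n)\ge V(a_n)\qquad\text{and}\qquad m(v)\ge\psi(v)\quad\text{for }0\le v\le a_n.$$

Both statements are clear for $n=0$. Assume them for $n$, and let $a_n<v\le a_{n+1}$. If $d_n\le a_n$, then $m(v')=m(d_n)\ge\psi(d_n)$. Otherwise $m(v')=m(a_n)\ge V(a_n)\ge\psi(d_n)$. In either case,

$$m(v)=m(v')+m(v'')\ge\psi(d_n)+\psi(v'')\ge\psi(v).$$

When $v=a_{n+1}$ we have $v''=a_n$, and (12) gives $m(a_{n+1})\ge\psi(d_n)+V(a_n)\ge V(a_{n+1})$. This completes the induction. □

**Lemma 6.** *Under* (9)*, every $h\in\mathcal H$ satisfies*

$$\sum_{n=1}^\infty\Big(\frac{D_{a_n}(h)}{V(a_n)}\Big)^{1/2}\ge\frac14.$$

**Proof.** Put $e_n=D_{a_n}(h)^{1/2}+D_{a_{n+1}}(h)^{1/2}$ and

$$\alpha_n=\inf_{0<v\le a_n}\frac1{m(v)}\int_{S(v)}h(x)\,dx.$$

Then $\alpha_0=1$. Since $h$ is integrable and $m(a_n)\to\infty$, we have $\alpha_n\to0$.

Let $a_n<v\le a_{n+1}$. By (11), (10) and the Cauchy–Schwarz inequality,

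$$\int_{S(v)}h=\int_{S(v')}h+\int_{S(v'')}h+\int_{S(v'')}\{h(x+d_n)-h(x)\}\,dx\ge\alpha_nm(v)-e_n\sqrt{m(v)}.$$

Lemma 5 gives $m(v)\ge V(a_n)/2$. Therefore $\alpha_{n+1}\ge\alpha_n-e_n\{2/V(a_n)\}^{1/2}$. Summing over $n$, and using $V(a_{n+1})\le2V(a_n)$ and $D_1(h)=0$, we obtain

$$1\le\sum_{n=0}^\infty e_n\Big(\frac2{V(a_n)}\Big)^{1/2}\le(2+\sqrt2)\sum_{n=1}^\infty\Big(\frac{D_{a_n}(h)}{V(a_n)}\Big)^{1/2}.\qquad\square$$

## 4. The main results

Lemma 6 holds for every sequence satisfying (9), so the sequence may be chosen after $h$ is given.

**Proof of Theorem 2.** (i) Let $J$ be the integral in (6), and fix $h\in\mathcal H$. For $j\ge0$, define

$$B_j=[u_j,u_{j+2}],\qquad E_j=\int_{B_j}D_z(h)f(z)\,dz,\qquad g_j=G_V(u_{j+1})>0.$$

Then $\sum_jE_j\le4\mathcal E(h)$, and (8) gives $\sum_j1/(2^jg_j)\le4J$. Let

$$\Gamma_j=\{z\in B_j:D_z(h)\le E_j/g_j\},\qquad\Gamma=\bigcup_j\Gamma_j.$$

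The set $\Gamma$ is a locally finite union of compact sets, so it is closed.

If $u_j\le t\le u_{j+1}$, then the window $(t,W(t)]$ lies in $B_j$ and has probability at least $g_j$. It must meet $\Gamma_j$, since otherwise the integral of $D_z(h)f(z)$ over the window would exceed $E_j$. We may therefore define

$$a_0=1,\qquad a_{n+1}=\max\big(\Gamma\cap(a_n,W(a_n)]\big).$$

By maximality, $a_{n+2}>W(a_n)$; that is, $V(a_{n+2})>2V(a_n)$. Thus (9) holds, and each $B_j$ contains at most four of the $a_n$. Every $a_n$ with $n\ge1$ belongs to some $\Gamma_j$, and $V\ge2^j$ on $\Gamma_j$. Lemma 6 and the Cauchy–Schwarz inequality now yield

$$\frac14\le4\sum_{j=0}^\infty\Big(\frac{E_j}{2^jg_j}\Big)^{1/2}\le16\sqrt{\mathcal E(h)\,J}.$$

Hence $\mathcal E(h)\ge2^{-12}/J$ for all $h\in\mathcal H$, and $\Phi$ is transient by Lemma 1.

(ii) If $u_{n-1}\le t\le u_n$, then $[t,W(t)]$ contains $u_n$ and has length at least 1. It therefore contains one of the two halves of $[u_n-4^{-n},u_n+4^{-n}]$. Since $(p_n)$ is decreasing,

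$$G_V(u_n)\ge\kappa p_n/2,\qquad n\ge1.\tag{13}$$

By (8), convergence of $\sum_n1/(2^np_n)$ implies (6), and (6) implies transience by part (i). If the series diverges, then $\Phi$ is recurrent by Lemma 4, because $u_{n+1}\ge2u_n$. □

**Proof of Theorem 1.** Take $V(z)=z^s$. Then $G_V\ge G_\lambda$, with equality when $\lambda\ge2$. Part (i) follows from Theorem 2(i).

For part (ii), choose integers $1=n_1<n_2<\cdots$ with $\omega(u_{n_j-2})\ge2^j$ for $j\ge2$. Define $p_n$ by

$$2^np_n=(3/2)^{n-n_j},\qquad n_j\le n<n_{j+1}.$$

Then $p_{n+1}/p_n\le3/4$ and $2^np_n\ge1$. Moreover,

$$\sum_{n\ge1}\frac1{2^np_n}=\infty,\qquad\sum_{n\ge2}\frac1{\omega(u_{n-2})\,2^np_n}<\infty,\tag{14}$$

since for $j\ge2$ the $j$th block contributes at least 1 to the first sum and at most $3\cdot2^{-j}$ to the second.

If $\lambda\ge2$, use the density (5) with $t_n=u_n$. The chain is recurrent by Theorem 2(ii), and (13) gives $G_\lambda(u_n)\ge cp_{n+1}$.

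If $\lambda<2$, then $u_n=2^n$. Let $f$ be proportional to $p_1/2$ on $(0,2)$ and to $2^{-n}p_n$ on $[2^{n-1},2^n)$ for $n\ge2$. This density satisfies assumption $\mathcal A$. It has $G(2^n)\le Cp_n$, so the chain is recurrent by (8) and Lemma 3. For $2^{n-1}\le t\le2^n$, the window $(t,\lambda t]$ has length at least $(\lambda-1)2^{n-1}$, and $f\ge c2^{-n}p_{n+1}$ on it. So again $G_\lambda(u_n)\ge cp_{n+1}$.

In both cases $\mathrm EZ\ge c\sum_n2^np_n=\infty$, and

$$\int_{u_{n-1}}^{u_n}\frac{dz}{\omega(z)z^{1+s}G_\lambda(z)}\le\frac C{\omega(u_{n-1})\,2^{n+1}p_{n+1}},$$

which is summable by (14). The last assertion of the theorem follows on taking $\omega(z)=z^{1-s}$ when $\lambda>2$. □

To prove Theorem 3 we fit a gauge to the tail, using a standard fact about regular variation.

**Lemma 7.** *Let $U:[0,\infty)\to(0,\infty)$ be non-decreasing, unbounded and regularly varying with index $\sigma\in[0,1)$. Then there is a gauge $V$ such that $V/U$ has a positive finite limit at infinity.*

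**Proof.** Fix $\varepsilon>0$. For all sufficiently large $z$,

$$U(tz)/U(z)\le1-\sigma+\sigma t+\varepsilon(1+t)\qquad\text{for every }t\ge0.$$

For large $t$ this follows from Potter's bound. On compact subsets of $(0,\infty)$ it follows from uniform convergence and the inequality $t^\sigma\le1-\sigma+\sigma t$ (Bingham *et al.*, 1987, Theorems 1.5.2 and 1.5.6). For $t\le\varepsilon/2$ it follows from $U(tz)\le U(\varepsilon z/2)$.

The bound is affine in $t$. Hence the least concave majorant $\hat U$ of $U$ is finite, and $\hat U(z)\le(1+2\varepsilon)U(z)$ for large $z$. Thus $\hat U\sim U$, and $V(z)=\min\{z,\hat U(z)/\hat U(1)\}$ is the required gauge. □

**Proof of Theorem 3.** By Lemma 3, we need only prove transience when (2) fails. For any gauge, $1-G(W(t))/G(t)$ is continuous and positive on $[1,\infty)$. Therefore

$$\limsup_{t\to\infty}\frac{G(W(t))}{G(t)}<1\quad\Longrightarrow\quad G_V\ge cG\ \text{ on }[1,\infty).\tag{15}$$

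Under (a), apply (15) and Theorem 2(i) with $V(z)=z$.

Under (b), let $L<2$ be the ratio of the upper limit to the lower limit. If $\beta=1$, then $\limsup G(2z)/G(z)\le L/2$, so (a) holds. If $\beta<1$, choose $\eta\in(\beta,1)$ with $2^\eta>L$. Lemma 7, applied to $R^{-1/\eta}$, gives a gauge with $R\sim cV^{-\eta}$. Then

$$\limsup_{t\to\infty}G(W(t))/G(t)\le L2^{-\eta}<1.$$

By (15), $G_V\ge cV^{-\eta}$. The integral in (6) is at most $C\int_1^\infty y^{\eta-2}dy<\infty$, so $\Phi$ is transient.

For sharpness we use the recurrent chains of Example 1. By (7), they violate (2) whenever $\int_1^\infty V(z)z^{-2}dz<\infty$. Given $\lambda>2$, take $V(z)=z^{\log2/\log\lambda}$. Then (7) and (13) give $G_\lambda\ge cG$, so $\limsup G(\lambda z)/G(z)<1$.

Given $\beta\in[0,1]$, take

$$V(z)=\log_2(1+z),\qquad V(z)=z^\beta,\qquad\text{or}\qquad V(z)=c\int_0^z\frac{dt}{\log^2(e+t)},$$

according as $\beta=0$, $0<\beta<1$ or $\beta=1$, with $c$ chosen so that $V(1)=1$. Each of these gauges is regularly varying with index $\beta$ and has $\int_1^\infty V(z)z^{-2}dz<\infty$. With $R=\min(1,1/V)$, (7) gives equality in the middle of (b). □

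We next verify the comparison made in Remark 1.

**Lemma 8.** *Under assumption $\mathcal A$, condition* (3) *implies* (4) *with $\lambda=2$.*

**Proof.** Let $J_i$ be the integral of $1/[z^3f(z)]$ over $[2^i,2^{i+2}]$. For $2^i\le t\le2^{i+1}$, the Cauchy–Schwarz inequality gives

$$\frac1{P(t<Z\le2t)}\le\frac1{t^2}\int_t^{2t}\frac{dz}{f(z)}\le16\cdot2^iJ_i.$$

Hence $\sum_{n\ge1}1/[2^nG_2(2^n)]\le16\sum_{n\ge1}\sum_{0\le i<n}2^{i-n}J_i=16\sum_iJ_i<\infty$. Now apply (8). □

The windows satisfy $W(t)\ge2t$ as soon as $V(z)/z$ is non-increasing. One might hope that this property could replace concavity in Theorem 2(i). It cannot.

**Example 2.** Put $t_{2j}=7^j$ and $t_{2j+1}=4\cdot7^j$ for $j\ge0$, and take $p_n=3^{-n/2}$ in (5). For $N=2i$, let $A$ consist of the finite sums

$$x+\sum_{j\ge i}\epsilon_j7^j,\qquad0\le x\le7^i,\quad\epsilon_j\in\{0,3,6\}.$$

Write $A_n=A\cap[0,t_n]$. For $j\ge i$,

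$$A_{2j+1}=A_{2j}+7^j\{0,3\},\qquad A_{2j+2}=A_{2j}+7^j\{0,3,6\}.$$

By induction, these sets satisfy the hypotheses of Lemma 4 with $\rho=\sqrt3$. So $\Phi$ is recurrent.

Let $V$ be piecewise linear with $V(0)=0$, $V(t_{2j})=(7/2)^j$ and $V(t_{2j+1})=2(7/2)^j$. Then $V$ is increasing, $V(z)/z$ is non-increasing, and $W(t_{n-1})\ge t_n$. The argument for (13) gives $G_V(t_n)\ge\kappa p_n/2$. Hence the integral in (6) is at most

$$C\sum_{n\ge1}\frac1{V(t_{n-1})\,p_n}\le C\sum_{n\ge1}(6/7)^{n/2}<\infty.$$

By (8), condition (6) depends only on the distribution of $V(Z)$. So if $Z$ satisfies (6) with the gauge $V$, then $Z^2$ satisfies it with the gauge $V(\sqrt z)$. Our last example shows that transience itself need not survive squaring.

**Example 3.** Let $Y$ have density (5) with $t_{2j-1}=10^{4j}$, $t_{2j}=2\cdot10^{4j}$ and $p_n=2^{-n}$. By Lemma 4, the chain generated by $Y$ is recurrent. We show that the chain generated by $Z=\sqrt Y$, which also satisfies assumption $\mathcal A$, is transient.

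Put $L_j=100^j$. The intervals of radius $0.01$ about $L_j$ and about $\sqrt2L_j$ each contain $Z$ with probability at least $\kappa4^{-j}$. Given $h\in\mathcal H$, we can therefore choose $a_j$ in the first and $a_j'$ in the second so that $D_{a_j}(h)$ and $D_{a'_j}(h)$ are at most $C4^j\mathcal E(h)$.

Let $d_j=a_j'-a_j$ and $T_1=[0,1]$. Let $T_{j+1}$ be the union of the six sets

$$T_j+id_j,\qquad a_j-(T_j+id_j),\qquad i=0,1,2.$$

By induction, $T_j\subset[0,L_j/50]$ and all six sets lie in $[0,a_j]$. They lie within $0.03L_j$ of $L_j$ times $0$, $0.41$, $0.83$, $1$, $0.59$ and $0.17$, respectively. They are therefore disjoint, and $|T_j|=6^{j-1}$.

By (10) and the Cauchy–Schwarz inequality, the averages of $h$ over $T_j$ and $T_{j+1}$ differ by at most

$$3\{D_{a_j}(h)^{1/2}+D_{a_j'}(h)^{1/2}\}\,|T_j|^{-1/2}\le C(2/3)^{j/2}\mathcal E(h)^{1/2}.$$

These averages start at 1 and tend to 0. Thus $\mathcal E(h)\ge c$ uniformly over $\mathcal H$, and Lemma 1 gives transience. Since the chain generated by $Z^2$ is recurrent, this $Z$ satisfies (6) for no gauge.

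## References

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987) *Regular Variation*. Cambridge: Cambridge University Press.

Darling, D.A. and Erdős, P. (1968) On the recurrence of a certain chain. *Proc. Amer. Math. Soc.*, **19**, 336–338.

Eaton, M.L. (1992) A statistical diptych: Admissible inferences – recurrence of symmetric Markov chains. *Ann. Statist.*, **20**, 1147–1179.

Grey, D.R. (1989) Persistent random walks may have arbitrarily large tails. *Adv. Appl. Probab.*, **21**, 229–230.

Hobert, J.P. and Schweinsberg, J. (2002) Conditions for recurrence and transience of a Markov chain on $\mathbb Z^+$ and estimation of a geometric success probability. *Ann. Statist.*, **30**, 1214–1223.

Hobert, J.P., Marchev, D. and Schweinsberg, J. (2004) Stability of the tail Markov chain and the evaluation of improper priors for an exponential rate parameter. *Bernoulli*, **10**, 549–564.

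Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability*. London: Springer-Verlag.

Nash-Williams, C.St.J.A. (1959) Random walk and electric currents in networks. *Proc. Cambridge Philos. Soc.*, **55**, 181–194.

Palis, J. and Takens, F. (1993) *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations*. Cambridge: Cambridge University Press.

Parry, W. (1960) On the β-expansions of real numbers. *Acta Math. Acad. Sci. Hungar.*, **11**, 401–416.

Rényi, A. (1957) Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.*, **8**, 477–493.

Sandrić, N. (2013) A transience condition for a class of one-dimensional symmetric Lévy processes. *Electron. Commun. Probab.*, **18**. arXiv:1308.4626.

Shepp, L.A. (1962) Symmetric random walk. *Trans. Amer. Math. Soc.*, **104**, 144–153.

Shepp, L.A. (1964) Recurrent random walks with arbitrarily large steps. *Bull. Amer. Math. Soc.*, **70**, 540–542.
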